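# MAXIMUM LIKELIHOOD ESTIMATION OF A UNIMODAL DENSITY FROM DEPENDENT OBSERVATIONS: WHEN THE MODAL INTERVAL MAY SHRINK

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wegman [11] estimates a unimodal density by maximizing the likelihood over the unimodal densities with a modal interval of length $\epsilon$. This extends Robertson's estimate [9], which requires a known mode. For fixed $\epsilon$ the limit of the estimate is a flattened version of the true density. To reach the density itself one must let $\epsilon$ tend to zero. The bound $1/\epsilon$ on which the proof rests is then lost, and [11] ends by leaving the case $\epsilon=0$ open.

Independence enters that proof only through the Glivenko–Cantelli theorem and the strong law, both of which hold for stationary ergodic sequences. We show that in this generality the bound is indispensable. However slowly $\epsilon$ tends to zero, the estimated mode can converge almost surely to the wrong point. We also find sharp conditions on the dependence under which the bound may be dropped.

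Throughout, $f$ is a continuous unimodal density with finite entropy, unique mode $M$ and distribution function $F$. Put $B=f(M)$ and $H=\int f\log f$. The sample $X_1,\dots,X_n$, $n\ge2$, comes from a stationary ergodic sequence $(X_i)_{i\in\mathbb Z}$ whose terms have density $f$. For a density $g$, let $nL_n(g)$ be the sum of the numbers $\log g(X_i)$, with one largest term deleted.

**Definition.** For $\epsilon>0$, $\hat f_{n,\epsilon}$ is any maximizer of the likelihood among unimodal densities with a closed modal interval of length $\epsilon$, and $m_{n,\epsilon}$ is the center of that interval. For $\epsilon=0$ the likelihood is unbounded, so we delete one factor in the manner of Bickel and Fan [5]. Thus, for distinct observations, $\hat f_{n,0}$ is any unimodal density maximizing $L_n$ to within $1/n$, and $m_{n,0}$ is any of its modes. The estimate is *consistent along* $(\epsilon_n)$ if
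$$\int|\hat f_{n,\epsilon_n}-f|\to0\qquad\text{and}\qquad m_{n,\epsilon_n}\to M .$$
It is *fully consistent* if, with probability one, it is consistent along every sequence $0\le\epsilon_n\to0$. This includes sequences chosen from the data.

We restrict the dependence in two ways. Let $\kappa:[0,\infty)\to(0,1]$ be nonincreasing, with $e^{-u/2}=O(\kappa(u))$. The first restriction is that, for some constant $C$,
$$\sup_{k\ge1}P(|X_k-X_0|\le e^{-u})\le C\kappa(u),\qquad u\ge0. \tag{1.1}$$
Let $\beta(k)$ be the coefficient of absolute regularity. It is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Given a positive nonincreasing sequence $b$ with $b(1)=1$, the second restriction is
$$\beta(k)\le Cb(k),\qquad k\ge1. \tag{1.2}$$
This is vacuous when $b\equiv1$. Define
$$w(u)=\min_{s=1,2,\dots}\Big\{\frac{b(s)}s+s\kappa(u)\Big\}.$$

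Table 1 lists the results. In each row, and for each $f$, the condition is necessary and sufficient for almost sure consistency to hold for every sequence of the kind described.

**TABLE 1**

| Stationary ergodic observations | Length of modal interval | Condition |
|---|---|---|
| Subject to (1.1) | Any one nonrandom $\epsilon_n\to0$, or all $\epsilon_n\to0$ | $\int_0^\infty\sqrt{\kappa(u)}\,du<\infty$ |
| Subject to (1.1) and (1.2) | $\epsilon=0$, or all $\epsilon_n\to0$ | $\int_0^\infty w(u)\,du<\infty$ |
| Subject to (1.2), ties allowed | $\epsilon_n=n^{-a}$, $a>0$ | $\sum b(k)/k<\infty$ |
| Generated by an irrational rotation with continued fraction denominators $q_j$ | $\epsilon=0$, or all $\epsilon_n\to0$ | $\log q_{j+1}=o(q_j)$ |

By the first row, no mixing rate is needed if the variables $\log^+(1/|X_k-X_0|)$ have bounded moments of some order greater than two. This covers, for example, all Gaussian sequences whose correlations tend to zero. Bounded second moments are not enough, as $\kappa(u)=[(1+u)\log(e+u)]^{-2}$ shows. If $b(k)=k^{-r}$ and $\kappa(u)=(1+u)^{-\gamma}$, then $w$ has the order of $\kappa^{(r+1)/(r+2)}$, and the second condition becomes
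$$\gamma>\frac{r+2}{r+1}.$$

The closest earlier consistency theorems, those of Reiss [8] and Bickel and Fan [5], concern independent observations. So does the work of Tanaka and Takemura [10] on shrinking scale parameters in uniform mixtures. Anevski and Hössjer [2] treat monotone estimates under dependence, where no mode has to be selected. Baraud [3] shows that selecting a mode can make least squares inconsistent for independent heteroscedastic data.

Adams and Nobel [1] proved that no estimate is consistent for all densities and all ergodic sequences. That obstruction is absent here. A unimodal density fitted by minimum Kolmogorov distance, in the spirit of Birgé [6], needs only the Glivenko–Cantelli property for $L_1$ consistency. The failures below are therefore due to the likelihood.

**2. The likelihood near a cluster.** Let $F_n$ be the empirical distribution function. In this section we work on the event
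$$\Omega'=\Big[\sup|F_n-F|\to0,\quad n^{-1}\sum_{i\le n}\log f(X_i)\to H\Big],$$
which has probability one. All limits may be taken along a subsequence of sample sizes.

Let $N_n(I)$ be the number of observations in $I$. Define
$$Q_n(u,A)=n^{-1}\sup\{(N_n(I)-1)^+: I\subset A\text{ an interval},\ |I|\le e^{-u}\},$$
and write $Q_n(u)=Q_n(u,\mathbb R)$. For a unimodal density $g$ with mode $m$, and for $v\ge0$, put
$$\Gamma_n(v,g)=n^{-1}\int_v^\infty\big(N_n([g>e^u])-1\big)^+du .$$
The set $[g>e^u]$, if nonempty, is an interval containing $m$ of length at most $e^{-u}$. Hence
$$\Gamma_n(v,g)\le\int_v^{\max\{v,\log g(m)\}}Q_n\big(u,[m-e^{-v},m+e^{-v}]\big)\,du. \tag{2.1}$$
Let $\varphi_v(t)$ be $\log t$ truncated to $[-v,v]$. Summing $\log t\le\varphi_v(t)+(\log t-v)^+$ over the $n-1$ retained observations gives
$$L_n(g)\le n^{-1}\sum_{i\le n}\varphi_v(g(X_i))+v/n+\Gamma_n(v,g). \tag{2.2}$$
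In particular $L_n$ is bounded above on unimodal densities when the observations are distinct, so $\hat f_{n,0}$ exists.

**Lemma 2.1.** *Let $h$ be a unimodal density with a closed modal interval which has length at least $\epsilon$ and contains an observation. Then*
$$L_n(\hat f_{n,\epsilon})\ge L_n(h)-(1+\log n)/n .$$

*Proof:* For $\epsilon=0$ this follows from the definition. For $\epsilon>0$, choose a closed subinterval $I$ of the modal interval which has length $\epsilon$ and contains an observation. The density $(1-1/n)h+(n\epsilon)^{-1}1_I$ has modal interval $I$. Its log likelihood is at least $nL_n(h)-1-\log(n\epsilon)$. Since $\hat f_{n,\epsilon}\le1/\epsilon$, the log likelihood of $\hat f_{n,\epsilon}$ is at most $nL_n(\hat f_{n,\epsilon})-\log\epsilon$. Comparing the two proves the lemma. ∎

**Lemma 2.2.** *Let $g_n$ be unimodal densities with modes $m_n$.*

i. *If $\int|g_n-f|\to0$, then $m_n\to M$.*

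ii. *If $\lim_{v\to\infty}\limsup_n\Gamma_n(v,g_n)=0$, then $\limsup L_n(g_n)\le H$. If in addition $L_n(g_n)\to H$, then $\int|g_n-f|\to0$.*

*Proof:* We have $g_n(x)\le1/|x-m_n|$. By Helly's theorem, every subsequence has a further subsequence along which $m_n\to m\in[-\infty,\infty]$ and $g_n\to g$ almost everywhere. Here $\int g\le1$, and $g$ is nondecreasing to the left of $m$ and nonincreasing to the right. If $m$ is infinite, then $g=0$. If $g=f$ almost everywhere, then $m$ is a mode of $f$, so $m=M$. This proves i.

The function $\varphi_v(g_n)$ has total variation at most $4v$. Its empirical mean therefore differs from $\int\varphi_v(g_n)f$ by at most $4v\sup|F_n-F|$. By (2.2) and bounded convergence,
$$\limsup L_n(g_n)\le\int\varphi_v(g)f+\limsup\Gamma_n(v,g_n)$$
along the subsequence. Since $\int f\log^+g\le B$, we may let $v\to\infty$, applying monotone convergence to the positive and negative parts. Thus
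$$\limsup L_n(g_n)\le\int f\log g\le H .$$
The last inequality is strict unless $g=f$ almost everywhere. Scheffé's theorem completes the proof. ∎

**Theorem 2.1.** *The estimate is consistent along $\epsilon_n\to0$ if*
$$\lim_{v\to\infty}\limsup_n\int_v^{\log(1/\epsilon_n)}Q_n(u)\,du=0. \tag{2.3}$$

*Proof:* For $0<\theta<1$, let $f_\theta$ be the density proportional to $\min\{f,\theta B\}$. Then $f_\theta\ge\theta f$, and $f_\theta$ has a modal interval of positive length. For large $n$, Lemma 2.1 applies with $h=f_\theta$. It gives $\liminf L_n(\hat f_{n,\epsilon_n})\ge H+\log\theta$. Let $\theta\uparrow1$ and apply (2.1) and Lemma 2.2. ∎

Since $Q_n(u)\le Be^{-u}+2\sup|F_n-F|$, condition (2.3) holds whenever $\log(1/\epsilon_n)\sup|F_n-F|\to0$. So each ergodic sequence permits some sufficiently slow shrinking. Section 4 shows that no one rate serves for all of them. The tool is the following theorem, in which nested clusters capture the mode.

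**Theorem 2.2.** *For each $n$ let $I_{n,1}\supset I_{n,2}\supset\cdots$ be finitely many closed intervals of positive length. Assume that they lie in a fixed bounded set and that $\epsilon_n\le|I_{n,d}|\le C4^{-d}$. Suppose that*
$$n^{-1}\sum_d\big(N_n(I_{n,d})-1\big)^+\to\infty, \tag{2.4}$$
*and that, for a closed interval $A$,*
$$\limsup_n\int_0^\infty Q_n(u,A^c)\,du<\infty. \tag{2.5}$$
*Then the distance from $m_{n,\epsilon_n}$ to $A$ tends to zero.*

*Proof:* Discard the intervals which contain no observation. Let $K$ be a compact interval containing $M$ and all the $I_{n,d}$. Put $\psi=1$ on $K$ and $\psi=f/B$ elsewhere, and define the density
$$h_n=c_n\Big(\psi+\sum_d2^d1_{I_{n,d}}\Big).$$
The normalizing constant satisfies $c_n\ge(|K|+B^{-1}+C)^{-1}$. The density is unimodal, and the smallest $I_{n,d}$ is a modal interval.

At a point lying in exactly $d$ of the intervals, $h_n\ge c_n2^d\psi$. Also $\psi\ge f/B$. Deleting one observation from the smallest interval, we obtain
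$$L_n(h_n)\ge\frac{\log2}n\sum_d\big(N_n(I_{n,d})-1\big)-O(1)\to\infty .$$
By Lemma 2.1, $L_n(\hat f_{n,\epsilon_n})\to\infty$.

Suppose that, for some $v\ge0$, the distance from $m_{n,\epsilon_n}$ to $A$ exceeded $e^{-v}$ along a subsequence. Then (2.1), (2.2) and (2.5) would bound $L_n(\hat f_{n,\epsilon_n})$ above along that subsequence, a contradiction. ∎

**3. Convergence of the estimate.** The quantity $N_n(I)-1$ is the number of gaps between successive visits to $I$. We bound it by sorting the gaps according to their duration.

**Lemma 3.1.** *Assume (1.1), (1.2) and $\int_0^\infty w<\infty$. With probability one, $\limsup_n\int_v^\infty Q_n(u)\,du$ is finite for $v=0$ and tends to zero as $v\to\infty$.*

*Proof:* Fix $u$, and call two observations close if they differ by at most $e^{-u}$. Let $s$ be the least minimizer in the definition of $w(u)$, and let $q=\lceil e^{u/2}\rceil$. Define
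$$Y_t=1[X_t\text{ is close to one of }X_{t+1},\dots,X_{t+2s}],$$
$$Z_t=1[X_i\text{ is close to }X_j\text{ for some }t-s<i\le t\text{ and }t+s\le j\le t+q].$$

Let $I$ be an interval of length at most $e^{-u}$, and consider successive visits $i<j$ to $I$ in $\{1,\dots,n\}$. At most $n/q$ of these pairs have $j-i>q$. If $j-i\le2s$, then $Y_i=1$. If $2s<j-i\le q$, then $Z_t=1$ for $t=i,\dots,i+s-1$, and different pairs give disjoint sets of $t$. Consequently
$$Q_n(u)\le n^{-1}\sum_{t\le n}W_t(u),\qquad W_t(u)=1/q+Y_t+Z_t/s .$$

By (1.1), $EY_t\le2Cs\kappa(u)$. Two independent variables with density $f$ are close with probability at most $2Be^{-u}$, so $EZ_t\le\beta(s)+2Bsqe^{-u}$. It follows that
$$EW_t(u)\le C'\big(w(u)+e^{-u/2}\big).$$
For each integer $v\ge0$, apply the ergodic theorem to the integrable stationary sequence $\int_v^\infty W_t(u)\,du$. This gives
$$\limsup_n\int_v^\infty Q_n(u)\,du\le C'\int_v^\infty\big(w(u)+e^{-u/2}\big)\,du .\qquad∎$$

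**Theorem 3.1.** *If (1.1) and (1.2) hold and $\int_0^\infty w<\infty$, the estimate is fully consistent. In particular, it is fully consistent if (1.1) holds and $\int_0^\infty\sqrt\kappa<\infty$.*

*Proof:* Since $\kappa\le w$, we have $\kappa(u)\to0$, so the observations are almost surely distinct. Lemma 3.1 gives (2.3) for all sequences $\epsilon_n\to0$ at once. For the second assertion take $b\equiv1$. The choice $s=\lceil\kappa(u)^{-1/2}\rceil$ then shows that $w\le3\sqrt\kappa$. ∎

**Theorem 3.2.** *Let $\sum\beta(k)/k<\infty$ and $a>0$. With probability one, the estimate is consistent along every sequence with $n^{-a}\le\epsilon_n\to0$.*

*Proof:* Keep $q$ as above and take $s=\lceil e^{u/(2a)}\rceil$. Let $Y'_t$ indicate that $X_t$ is close to one of $X_{t+s},X_{t+2s},\dots,X_{t+qs}$. Then $EY'_t\le\beta(s)+2Bqe^{-u}$.

Count the visits to $I$ separately in each residue class modulo $s$. A class has at most one last visit and at most $n/(qs)$ gaps longer than $qs$. Every other visit $t$ has $Y'_t=1$. Hence
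$$Q_n(u)\le\frac sn+\frac1q+\frac1n\sum_{t\le n}Y'_t .$$
The integral of $s/n$ over $0\le u\le a\log n$ tends to zero. Moreover,
$$\int_0^\infty\beta(s)\,du=2a\int_1^\infty\beta(\lceil x\rceil)\frac{dx}x<\infty .$$
The ergodic theorem now gives (2.3), as in Lemma 3.1. ∎

**4. Convergence to the wrong mode.** We construct uniform variables $U_i$ and set $X_i=F^{-1}(U_i)$. The following operation creates clusters without changing the marginal distribution.

Let $J$ be an interval with closure in $(0,1)$. Its *cells of order $d$* are the $4^d$ subintervals of equal length which partition it. Let $\xi$ be uniform on $J$, and let $V$ be an independent uniform variable on $(0,1)$. To *attract $V$ to $\xi$ at depth $d$* is to define $U$ as follows. If $V\notin J$, put $U=V$. If $V\in J$, draw $U$ afresh from the uniform law on the cell of order $d$ containing $\xi$. Then $U$ is uniform on $(0,1)$.

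Suppose two independent uniform variables are attracted to the same center at depths $d\le d'$. The resulting pair has density $1$ outside $J\times J$. On $J\times J$ the density is $4^d$ where both coordinates lie in one cell of order $d$, and zero elsewhere. If the centers are independent, the density is $1$ everywhere. The same description applies when several disjoint intervals $J$ are used, with independent centers.

Since $F$ has Lipschitz constant $B$, the corresponding observations satisfy
$$P(|X-X'|\le e^{-u})\le2Be^{-u}4^d\le2Be^{-u/2}\qquad\text{if }d<d(u), \tag{4.1}$$
where $d(u)=\lfloor u/4\rfloor+1$. They are almost surely distinct at any finite depths.

The image under $F^{-1}$ of a cell of order $d$ has length at least $|J|4^{-d}/B$. Its length is at most $C4^{-d}$, uniformly for $J$ in a compact subset of $(0,1)$.

**Theorem 4.1.** *Suppose $\int_0^\infty\sqrt\kappa=\infty$. Let $0\le\epsilon_n\to0$ be any nonrandom sequence, and let $x_0$ be any point with $f(x_0)>0$. There is a stationary ergodic sequence with density $f$, without ties and satisfying (1.1), for which*
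$$\sup_{0\le\epsilon\le\epsilon_n}|m_{n,\epsilon}-x_0|\to0$$
*with probability one. If $x_0\ne M$, then also $\liminf\int|\hat f_{n,\epsilon_n}-f|>0$ with probability one.*

*Proof:* Choose disjoint intervals $J_1,J_2,\dots$ of positive length which lie in a compact subset of $(0,1)$ and converge to the point $F(x_0)$. Let $V_i$ and $D_i$, $i\in\mathbb Z$, be mutually independent. Here $V_i$ is uniform, $D_i$ takes values in $\{0,1,\dots,\infty\}$, and
$$P(D_i\ge d)=\sqrt{\kappa(4d)},\qquad d\ge1 .$$
By hypothesis $ED_i=\infty$. We can therefore choose integers $d_j$ such that
$$G_{ij}=1[V_i\in J_j]\min\{D_i,d_j\}$$
has mean at least $j+1$.

By the strong law there are integers $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-j}$,
$$\sum_{i\le n}G_{ij}-d_j\ge jn\qquad\text{for all }n\ge n_j. \tag{4.2}$$
We take them so large that also $\epsilon_n\le|J_j|4^{-d_j}/B$ for all $n\ge n_j$.

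For each $j$, let $(\xi_{ij})_{i\in\mathbb Z}$ be the stationary chain on $J_j$ which at each step is redrawn uniformly with probability $2^{-j}/n_{j+1}$ and otherwise stays fixed. These chains are independent of each other and of the $V_i$ and $D_i$. If $V_i\in J_j$, obtain $U_i$ by attracting $V_i$ to $\xi_{ij}$ at depth $\min\{D_i,d_j\}$. If $V_i$ lies in no $J_j$, put $U_i=V_i$.

The sequence $X_i=F^{-1}(U_i)$ has density $f$ and no ties. It is a stationary function of an independent, identically distributed sequence, so it is ergodic. Condition on the depths and the redrawing times and use (4.1). Since $4d(u)>u$, we obtain
$$P(|X_k-X_0|\le e^{-u})\le P(D_0\ge d(u))^2+2Be^{-u/2}\le\kappa(u)+2Be^{-u/2}.$$
This proves (1.1).

By the Borel–Cantelli lemma, almost surely for all large $j$, (4.2) holds and $\xi_{ij}$ is constant for $1\le i\le n_{j+1}$. For $n_j\le n<n_{j+1}$ and $1\le d\le d_j$, let $I_{n,d}$ be the closed image under $F^{-1}$ of the cell of order $d$ containing this center. The observation $X_i$ lies in at least $G_{ij}$ of these intervals. By (4.2), the expression in (2.4) is at least $j$. The lengths satisfy the requirements of Theorem 2.2 for every $\epsilon\le\epsilon_n$.

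It remains to verify (2.5) for $A=[x_0-\delta,x_0+\delta]$, with $\delta>0$ rational. Choose $j_0$ so that $F^{-1}(J_j)\subset A$ for $j>j_0$. Construct $(X'_i)$ from the same variables, replacing $d_j$ by zero for $j>j_0$. The two sequences have the same observations outside $A$. The depths used for $(X'_i)$ are bounded, so by (4.1) it satisfies (1.1) with $\kappa(u)=e^{-u/2}$. Lemma 3.1, applied to $(X'_i)$ with $b\equiv1$, gives (2.5).

Theorem 2.2 now applies to every choice of lengths in $[0,\epsilon_n]$ and every rational $\delta$. This proves the first assertion. The second follows from Lemma 2.2 i. ∎

**5. Sharpness of the mixing conditions.** When a mixing rate is prescribed, clusters must have limited lifetimes. Rare long blocks are a familiar source of counterexamples to strong laws under mixing; see Berbee [4]. Here each block will carry a nested cluster.

Fix a compact interval $A\subset[f>0]$ of positive length. Put $J=F(A)$ and $\lambda=|J|$. Let $(s_d)_{d\ge1}$ and $(S_d)_{d\ge1}$ be nondecreasing sequences of positive integers with $S_d>s_d$. Let $(a_d)$ satisfy
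$$\tfrac12\ge a_1\ge a_2\ge\cdots\to0,\qquad\sum_da_d/s_d=\infty. \tag{5.1}$$

A random *word* is formed as follows. Its type $T$ equals $d\ge1$ with probability $(a_d-a_{d+1})/S_d$, and equals zero otherwise. A word of type zero has one letter, which is uniform on $(0,1)$. A word of type $T\ge1$ has $S_T$ letters and one center, uniform on $J$. Each letter is obtained by attracting its own uniform variable $V$ to that center at depth $\min\{D,T\}$. All the variables $V$ and $D$ are independent, and $P(D\ge d)=1/s_d$.

Write $S$ for the length of the word. Let $\nu_d$ count its letters with $V\in J$ and $D\ge d$, and put
$$R=\sum_{d=1}^T(\nu_d-1)^+ .$$

Start an independent word at every time $t\in\mathbb Z$. A word of length $S$ started at $t$ covers the times $t,\dots,t+S-1$. Since $E(S-1)\le a_1\le\frac12$, each time is covered by finitely many words. Read $U_i$ from the oldest word covering $i$, and put $X_i=F^{-1}(U_i)$. As in Section 4, this sequence is stationary and ergodic, has density $f$, and has no ties.

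**Lemma 5.1.** *This sequence has the following properties.*

i. *$\beta(k)\le2\sup\{a_d:S_d>k\}$, where an empty supremum is zero.*

ii. *$P(|X_k-X_0|\le e^{-u})\le a_{d(u)}/s_{d(u)}^2+2Be^{-u/2}$ for all $k\ge1$.*

iii. *With probability one, (2.5) holds.*

iv. *With probability one, there are times $t\to\infty$ such that the word started at $t$ is read in full, has length at most $t$, and has $R_t/t\to\infty$.*

*Proof:* Replace the words started at times $t\le0$ by independent copies. This produces a copy of $(X_i)_{i\ge k}$ which is independent of $(X_i)_{i\le0}$. It agrees with the original unless one of the replaced words, or one of the replacements, covers $k$. Hence
$$\beta(k)\le2E(S-k)^+\le2\sum_{d:\,S_d>k}(a_d-a_{d+1}),$$
which is i.

Time zero is covered by a word of type at least $d$ with probability at most $a_d$. Given the types, the probability that two specified letters both have $D\ge d$ is $s_d^{-2}$, and letters of different words are independent. Thus (4.1) gives ii.

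The variables $V$ belonging to the letters actually read are independent and uniform; for a word of type zero, take $V$ to be the letter itself. Attraction does not change the observations outside $A$. Lemma 3.1 for an independent sequence therefore gives iii.

Given $T\ge d$, the variable $\nu_d$ is binomial with parameters $S_T$ and $p=\lambda/s_d$. Since $(S_T-1)p\ge\lambda$,
$$E[(\nu_d-1)^+\mid T]\ge\tfrac12E[\nu_d1(\nu_d\ge2)\mid T]=\tfrac12S_Tp\,[1-(1-p)^{S_T-1}]\ge\frac{c_0S_T}{s_d},$$
where $c_0=\lambda(1-e^{-\lambda})/2$. Summing over the types gives $ER\ge c_0\sum a_d/s_d=\infty$.

Let $E_t$ be the event that no word started before $t$ covers $t$. On $E_t$ the word started at $t$ is read in full. This event depends only on earlier words, and $P(E_t)\ge1-E(S-1)\ge\frac12$. By the ergodic theorem, these events occur with limiting frequency at least $\frac12$.

For each integer $c\ge1$, the sequence $P(R>ct)$ is nonincreasing and has infinite sum. Summation by parts shows that
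$$\sum_t1_{E_t}P(R>ct)=\infty$$
almost surely. By Lévy's conditional Borel–Cantelli lemma, $E_t\cap[R_t>ct]$ occurs infinitely often. Finally, $ES<\infty$ implies that the word started at $t$ has length at most $t$ for all large $t$. This proves iv. ∎

**Theorem 5.1.** *Suppose $\int_0^\infty w=\infty$, and let $A\subset[f>0]$ be a compact interval of positive length. There are a stationary ergodic sequence with density $f$, without ties and satisfying (1.1) and (1.2), and nonrandom positive $\epsilon_n\to0$, such that with probability one*
$$\liminf_n\ \sup_{0\le\epsilon\le\epsilon_n}\operatorname{dist}(m_{n,\epsilon},A)=0. \tag{5.2}$$
*In particular, if $M\notin A$, the estimate is almost surely inconsistent, both along $(\epsilon_n)$ and for $\epsilon=0$.*

*Proof:* Put $\kappa_d=\kappa(4d)$. Let $s_d$ be the largest integer $s\ge1$ with $s^2\kappa_d\le b(s)$, and let $S_d=s_d+1$. These sequences are nondecreasing. Taking $s=s_d+1$ in the definition of $w$ gives $w(4d)\le4s_d\kappa_d$. Since $w$ is nonincreasing, $\sum s_d\kappa_d=\infty$.

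Set $a'_d=\min_{l\le d}s_l^2\kappa_l$. If $l\le d$ and $s_l=s_d$, then $s_l^2\kappa_l\ge s_d^2\kappa_d$. If $s_l<s_d$, then
$$4s_l^2\kappa_l\ge(s_l+1)^2\kappa_l>b(s_l+1)\ge b(s_d)\ge s_d^2\kappa_d .$$
Hence $a'_d\ge s_d^2\kappa_d/4$, and $\sum a'_d/s_d=\infty$. Multiplying $a'_d$ by a sequence which decreases to zero slowly enough, we obtain $(a_d)$ satisfying (5.1) and
$$a_d\le s_d^2\kappa_d\le b(s_d).$$
Parts i and ii of Lemma 5.1 now give (1.2) and (1.1).

Choose integers $\tau_t\uparrow\infty$ with $\sum P(T>\tau_t)<\infty$, and put $\epsilon_n=\lambda4^{-\tau_n}/B$. For the times $t$ in Lemma 5.1 iv take $n=2t$. Let $I_{n,d}$, $1\le d\le T_t$, be the closed images of the cells containing the center of the word started at $t$. For large $t$ they have length at least $\epsilon_n$. The expression in (2.4) is at least $R_t/(2t)$, which tends to infinity. Lemma 5.1 iii and Theorem 2.2 give (5.2). ∎

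**Theorem 5.2.** *Suppose $\sum b(k)/k=\infty$, and let $A$ be as in Theorem 5.1. There is a stationary ergodic sequence with density $f$, without ties and satisfying (1.2), such that with probability one (5.2) holds with $\epsilon_n=n^{-a}$ for every $a>0$.*

*Proof:* Take $s_d=1$ and $S_d=2^d$. Since $\sum b(2^d)=\infty$, there is a sequence $(a_d)$ satisfying (5.1) with $a_d\le b(2^d)$. Lemma 5.1 i gives (1.2).

Consider the times $t$ in Lemma 5.1 iv, and again put $n=2t$. Then $2^{T_t}\le t$, and $T_t\to\infty$ because $R_t\le T_t2^{T_t}$. Let $\eta=\min\{1,a/4\}$, and use only the cells of orders $d\le\lfloor\eta T_t\rfloor$. Their images have length at least $\lambda t^{-a/2}/B$, which exceeds $n^{-a}$ for large $t$.

Here $\nu_d$ does not depend on $d$. The expression in (2.4) is therefore at least
$$\frac{\lfloor\eta T_t\rfloor}{T_t}\cdot\frac{R_t}{2t}\to\infty ,$$
and Theorem 2.2 applies. ∎

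**6. Rotations.** The same failure occurs in a classical family of sequences. Let $\alpha$ be irrational, let $V$ be uniform on $(0,1)$, and put
$$X_i=F^{-1}(V+i\alpha\bmod1).$$
Let $p_j/q_j$ be the convergents of $\alpha$. We use two standard facts [7]. First, $|\alpha-p_j/q_j|<1/(q_jq_{j+1})$. Second, for $0<k<q_j$ the distance from $k\alpha$ to the nearest integer exceeds $1/(2q_j)$.

**Theorem 6.1.** *For this sequence the estimate is fully consistent if $\log q_{j+1}=o(q_j)$. Otherwise, with probability one, $m_{n,0}$ does not converge to $M$.*

*Proof:* Let $q_j\le n<q_{j+1}$. Any $q_j$ consecutive points of the rotation lie within $1/q_j$ of distinct points of a grid with spacing $1/q_j$. An interval of length $t$ therefore contains at most $q_jt+3$ of them. The sample is covered by at most $2n/q_j$ such blocks, so
$$Q_n(u)\le2Be^{-u}+6/q_j .$$
By the second fact, $Q_n(u)=0$ for $u\ge\log(2Bq_{j+1})$. Hence $\log q_{j+1}=o(q_j)$ implies (2.3) for all $\epsilon_n\to0$.

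Conversely, suppose $\log q_{j+1}\ge cq_j$ along a subsequence, with $c>0$. Choose $\theta<1$ with $c+2\log\theta>0$. Almost surely, some $X_r$ with $r\ge1$ lies in the open interval $[f>\theta B]$, and no observation equals $M$.

Take $n=q_j+r$. For large $j$, the closed interval $I$ joining $X_r$ and $X_n$ lies in $[f>\theta B]$ and has length at most $1/(\theta Bq_{j+1})$. The density
$$h=\theta f_\theta+(1-\theta)1_I/|I|$$
is unimodal and satisfies $h\ge\theta^2f$. Its modal interval $I$ contains two observations, of which only one is deleted in $L_n(h)$. Lemma 2.1 gives
$$\liminf L_n(\hat f_{n,0})\ge H+2\log\theta+c>H \tag{6.1}$$
along these sample sizes.

Suppose $m_{n,0}\to M$, and let $A$ be a neighborhood of $M$ containing none of $X_1,\dots,X_r$. The remaining $q_j$ observations are more than $1/(2Bq_j)$ apart, so $Q_n(u,A)\le2Be^{-u}$. By (2.1) and Lemma 2.2 ii, $\limsup L_n(\hat f_{n,0})\le H$. This contradicts (6.1). ∎

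**7. Summary.** Let the observations be stationary and ergodic, with a continuous unimodal density of finite entropy and unique mode. No nonrandom vanishing length of the modal interval makes the estimate of [11] consistent for all such sequences. Under the bound (1.1) on near ties there are two cases. If $\sqrt\kappa$ is integrable, every vanishing length gives strong consistency, including $\epsilon=0$. If it is not, then for each nonrandom vanishing length some sequence satisfying (1.1) makes the center mode converge almost surely to any prescribed point where $f$ is positive.

A rate of absolute regularity replaces $\sqrt\kappa$ by $w$ in the test for full consistency. For lengths $n^{-a}$, with no restriction on ties, the test is $\sum b(k)/k<\infty$. The examples in Sections 5 and 6 fail along subsequences, so they settle strong consistency only. The corresponding conditions for consistency in probability are not determined here.
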